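\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{axiom}{Axiom}

\begin{document}

\title{A Sandwich Proof of Babichenko's Axiomatization of Pure Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babichenko proved that pure Nash equilibrium is the only solution in pure strategies that is invariant under strategic equivalence, is individually rational, and contains every profile that maximizes all payoffs at once. We give a simpler proof, for finite games and for his class of continuous games on compact convex action sets.
\begin{itemize}
\item Both inclusions come from one perturbation of the payoffs. Adding it shows that a solution is an equilibrium, and subtracting it shows that an equilibrium is a solution.
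\item In finite games the perturbation takes only two values, zero and a large integer.
\end{itemize}
His companion inclusions for mixed and correlated solutions of finite games are included with his argument, which we do not simplify.
\end{abstract}

\section{Introduction}

A \emph{solution} tells us which behaviors may occur in each game. Babichenko \citep{b} asked which solutions meet the following requirements.

\begin{itemize}
\item Strategic equivalence (SE): a payment to a player that depends only on the actions of the others does not affect the solution.
\item Pure individual rationality (PIR): nobody gets less than one of her actions guarantees.
\item Simultaneous maximizer (SM): a profile that gives everybody her highest payoff is a solution.
\end{itemize}

The theorem we reprove is his axiomatization of pure Nash equilibrium \citep[Corollaries 2 and 3]{b}, together with its two halves. For solutions in pure strategies, on finite games or on the continuous games of Section~\ref{sec:cont}, it says:

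\begin{enumerate}
\item Under (SE) and (PIR), all solutions are pure Nash equilibria (Propositions~\ref{p:sub} and~\ref{p:cont}).
\item Under (SE) and (SM), all pure Nash equilibria are solutions (Propositions~\ref{p:sup} and~\ref{p:cont}).
\item The three axioms characterize pure Nash equilibrium (Corollaries~\ref{c:fin} and~\ref{c:cont}).
\end{enumerate}

Whether $a$ is an equilibrium of a game $u$ depends only on the payoffs $u_i(b_i,a_{-i})$, in which the opponents are frozen at $a_{-i}$. The idea is to sandwich these payoffs between two games equivalent to $u$. Let $d$ pay each player nothing if her opponents follow $a$, and a large enough amount if they do not. Then
\[
(u-d)_i(b)\;\le\; u_i(b_i,a_{-i})\;\le\;(u+d)_i(b).
\]
By the left inequality, if $a$ is an equilibrium then it is a simultaneous maximizer of $u-d$. By the right one, the payoff of each deviation from $a$ can be guaranteed in $u+d$, so $a$ is individually rational there only if it is an equilibrium.

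The original proofs are already short, and the saving is in what has to be constructed. In \citep{b} the theorem takes four proofs and three kinds of auxiliary games. The first kind makes a chosen profitable deviation pay zero identically. The second, for finite games, adds a large bonus. The third, for continuous games, subtracts the best-reply payoff. The third could replace the second, but that still leaves two constructions, each with its own verification. Here there is one, and no deviator, deviation or best reply is selected. In finite games it uses nothing about $u$ except a bound on the payoffs, so invariance under integer payments is already enough.

In finite games $u-d$ is Babichenko's bonus game, up to a constant. What we add is that the opposite sign proves the opposite inclusion, and that both signs survive in continuous games when the bonus is replaced by a distance. The same sandwich gives his impossibility result on strict maximizers, whenever some game has two strict equilibria (Propositions~\ref{p:imp} and~\ref{p:impc}). He also proves versions of item~1 for mixed and correlated solutions. The axiomatization does not need them and we have no simpler proof of them. Section~\ref{sec:mixed} gives his argument and shows that integer payments do not suffice in its place.

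The closest later work is by Voorneveld \citep{v}, who has a similar axiomatization in which individual rationality is required only relative to strategies with constant payoff. Our proof uses (PIR) itself and does not cover that variant; we know \citep{v} from its abstract and have not compared proofs. Strategic equivalence has also been used to relate equilibria to Pareto optimality \citep{cmop}, to individually rational correlated play \citep{sw}, and to maximin play \citep{hs}. In particular, Hargreaves Heap and Seven \citep{hs} turn the payoffs of a given equilibrium into security levels, as $u+d$ does when $a$ is an equilibrium. The characterizations in \citep{pt,nprv,bb,c} rest on different axioms.

\section{Preliminaries}

There are $n$ players, with nonempty action sets $A_i$, and $A=\times_i A_i$. A \emph{game} is a profile $u=(u_i)_i$ of payoff functions $u_i:A\to\mathbb R$. Until Section~\ref{sec:cont}, $A$ is finite and $\Gamma(A)$ is the set of all games on $A$.

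A \emph{solution} $S$ assigns to each $u\in\Gamma(A)$ a possibly empty set $S(u)$ of behaviors. It is \emph{pure}, \emph{mixed} or \emph{correlated} according to whether behaviors are taken from $A$, $\times_i\Delta(A_i)$ or $\Delta(A)$. Profiles are identified with point masses, and payoffs are extended by expectation. The set $PNE(u)$ of pure Nash equilibria consists of the profiles $a$ with
\begin{equation}\label{e:nash}
u_i(a)\ge u_i(b_i,a_{-i})\qquad\text{for all $i$ and all } b_i\in A_i .
\end{equation}
An equilibrium is \emph{strict} if the inequality is strict whenever $b_i\ne a_i$.

A \emph{shift} is a game $f$ in which no player's payoff depends on her own action. We write $f_i(b_{-i})$ for $f_i(b)$.

\begin{axiom}
\textbf{Strategic Equivalence (SE)}: $S(u+f)=S(u)$ for all games $u$ and shifts $f$.
\end{axiom}

In \citep{b} this is required for shifts that pay one player at one profile of her opponents. Every shift is a finite sum of those, so the two formulations agree.

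\section{Finite Action Sets}\label{sec:fin}

Given a game $u$ and a profile $a$, take an integer $K$ larger than every difference between two payoffs of $u$, and define a shift $d$ by
\[
d_i(b_{-i})=\begin{cases}0&\text{if } b_{-i}=a_{-i},\\ K&\text{otherwise.}\end{cases}
\]
The games $u-d$, $u$ and $u+d$ agree at $a$, and
\begin{equation}\label{e:s}
(u-d)_i(b)\;\le\; u_i(b_i,a_{-i})\;\le\;(u+d)_i(b)\qquad\text{for all $i$ and all } b\in A .
\end{equation}
Indeed, the three terms are equal if $b_{-i}=a_{-i}$. Otherwise both inequalities hold strictly, by the choice of $K$.

\subsection{Excluding Non-Equilibrium Behaviors}

Let $pir_i(u)=\max_{b_i}\min_{b_{-i}}u_i(b)$ be the most that a single action guarantees to player $i$.

\begin{axiom}
\textbf{Pure Individual Rationality (PIR)}: $u_i(x)\ge pir_i(u)$ for all $u$, all $x\in S(u)$ and all $i$.\footnote{This axiom and (PIRAR) below are printed in \citep{b} with ``$>$'', while the accompanying text says ``at least''. The weak form is the intended one, since strict (PIR) contradicts (SM) in the zero game. Inclusions proved from the weak forms also follow from the strict ones.}
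\end{axiom}

\begin{proposition}\label{p:sub}
For a pure solution $S$, axioms \textbf{(SE)} and \textbf{(PIR)} imply $S(u)\subseteq PNE(u)$ for all $u$.
\end{proposition}

\begin{proof}
Let $a\in S(u)$. Then $a\in S(u+d)$, so \textbf{(PIR)} and \eqref{e:s} give, for all $i$ and $b_i$,
\[
u_i(a)=(u+d)_i(a)\ge\min_{b_{-i}}\,(u+d)_i(b)\ge u_i(b_i,a_{-i}).\qedhere
\]
\end{proof}

\subsubsection{Mixed and correlated behaviors}\label{sec:mixed}

Nothing in this part is used later. For $x\in\Delta(A)$, let $x_{-i}$ be its marginal on $A_{-i}$. If $a_i$ has positive probability, let $x|a_i$ be the conditional distribution on $A_{-i}$ given $a_i$.

The distribution $x$ is a \emph{coarse-correlated equilibrium} if $u_i(x)\ge u_i(c,x_{-i})$ for all $i$ and $c\in A_i$, and a \emph{Nash equilibrium} if it is moreover a product. It is a \emph{correlated equilibrium} if $u_i(a_i,x|a_i)\ge u_i(c,x|a_i)$ for all $i$, all $c\in A_i$ and all $a_i$ of positive probability.

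\begin{axiom}
\textbf{Pure Individual Rationality for All Recommendations (PIRAR)}: $u_i(a_i,x|a_i)\ge pir_i(u)$ whenever $x\in S(u)$ and $a_i$ has positive probability under $x$.
\end{axiom}

\begin{proposition}\label{p:mixed}
Under \textbf{(SE)} and \textbf{(PIR)}, a mixed solution contains only Nash equilibria, and a correlated solution only coarse-correlated equilibria. Under \textbf{(SE)} and \textbf{(PIRAR)}, a correlated solution contains only correlated equilibria.
\end{proposition}

\begin{proof}[Proof (Babichenko)]
Fix $x\in S(u)$, a player $i$ and $c\in A_i$. Obtain $v$ from $u$ by subtracting $u_i(c,b_{-i})$ from $u_i(b)$ at every $b$. Then $x\in S(v)$, and $pir_i(v)\ge0$ because $c$ always pays $0$. So \textbf{(PIR)} gives $0\le v_i(x)=u_i(x)-u_i(c,x_{-i})$, and \textbf{(PIRAR)} gives $0\le v_i(a_i,x|a_i)=u_i(a_i,x|a_i)-u_i(c,x|a_i)$.
\end{proof}

Our proof of Proposition~\ref{p:sub} applies \textbf{(SE)} only to integer-valued shifts. No proof of the first assertion of Proposition~\ref{p:mixed} can do so. To see this, let $S(u)$ consist of the mixed (or correlated) behaviors that satisfy the inequalities of \textbf{(PIR)} in $u+f$ for every integer-valued shift $f$. This solution satisfies \textbf{(PIR)} and is invariant under such shifts.

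Now take the $2\times2$ game with $u_2=0$ and with rows $T=(0,0)$ and $B=(\frac12,-\frac14)$ for $u_1$. The behavior $x=(T,(\frac12,\frac12))$ is not an equilibrium, since $B$ earns $\frac18$. Yet $x\in S(u)$. In $u+f$, player 2 gets $f_2(T)\ge\min f_2=pir_2(u+f)$. Player 1 gets $(p+q)/2$, where $p\le q$ are the two values of $f_1$. If $p=q$ this equals $pir_1(u+f)$, and otherwise it is at least $p+\frac12\ge pir_1(u+f)$.

\subsection{Including Equilibrium Behaviors}

\begin{axiom}
\textbf{Simultaneous Maximizer (SM)}: $a\in S(u)$ whenever $u_i(a)\ge u_i(b)$ for all $i$ and all $b\in A$.
\end{axiom}

\begin{proposition}\label{p:sup}
For a solution $S$ of any of the three types, axioms \textbf{(SE)} and \textbf{(SM)} imply $PNE(u)\subseteq S(u)$ for all $u$.
\end{proposition}

\begin{corollary}\label{c:fin}
A pure solution satisfies \textbf{(SE)}, \textbf{(PIR)} and \textbf{(SM)} if and only if it is $PNE$.
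\end{corollary}

\begin{proof}[Proof of Proposition~\ref{p:sup}]
Let $a\in PNE(u)$. By \eqref{e:s} and \eqref{e:nash}, for all $i$ and $b$,
\begin{equation}\label{e:max}
(u-d)_i(b)\le u_i(b_i,a_{-i})\le u_i(a)=(u-d)_i(a).
\end{equation}
Hence $a\in S(u-d)=S(u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fin}]
Propositions~\ref{p:sub} and~\ref{p:sup} give ``only if''. Conversely, $PNE$ satisfies \textbf{(SE)} because a shift adds the same number to both sides of \eqref{e:nash}. It satisfies \textbf{(PIR)} and \textbf{(SM)} because the right side of \eqref{e:nash} lies between $\min_{b_{-i}}u_i(b)$ and $\max u_i$.
\end{proof}

One may also ask that a strict simultaneous maximizer exclude all other behaviors.

\begin{axiom}
\textbf{Unique Simultaneous Maximizer (USM)}: $S(u)=\{a\}$ whenever $u_i(a)>u_i(b)$ for all $i$ and all $b\ne a$.
\end{axiom}

\begin{proposition}\label{p:imp}
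If some game in $\Gamma(A)$ has two strict equilibria, then \textbf{(SE)} and \textbf{(USM)} are incompatible.
\end{proposition}

The hypothesis is implicit in \citep{b}. It holds once two players have at least two actions each: pay everybody $1$ at two profiles that differ in two coordinates, and $0$ elsewhere.

\begin{proof}
Let $a$ be a strict equilibrium of $u$. In \eqref{e:max} the first inequality is strict if $b_{-i}\ne a_{-i}$, and the second if $b_i\ne a_i$. The axioms thus give $S(u)=S(u-d)=\{a\}$, which cannot hold for two different profiles $a$.
\end{proof}

\section{Continuum Action Sets}\label{sec:cont}

Now let each $A_i$ be compact and convex, and let solutions be pure. As in \citep{b}, $\Gamma(A)$ consists of the games with continuous payoffs, each convex in the player's own action. This class is closed under adding continuous shifts. We use convexity in no other way, so it may be replaced by concavity or dropped.

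\begin{axiom}
\textbf{Continuous Strategic Equivalence (CSE)}: $S(u+f)=S(u)$ for all $u\in\Gamma(A)$ and all continuous shifts $f$.
\end{axiom}

This is equivalent to the axiom of \citep{b}, which shifts one player's payoff at a time.

\begin{proposition}\label{p:cont}
Let $S$ satisfy \textbf{(CSE)}. Then \textbf{(PIR)} implies $S(u)\subseteq PNE(u)$ for all $u$, and \textbf{(SM)} implies $PNE(u)\subseteq S(u)$ for all $u$.
\end{proposition}

\begin{corollary}\label{c:cont}
A solution satisfies \textbf{(CSE)}, \textbf{(PIR)} and \textbf{(SM)} if and only if it is $PNE$.
\end{corollary}

\begin{proof}[Proof of Proposition~\ref{p:cont} and Corollary~\ref{c:cont}]
Take for $d$ the smallest shift that satisfies \eqref{e:s}, namely
\[
d_i(b_{-i})=\max_{b_i\in A_i}\,\bigl|u_i(b_i,b_{-i})-u_i(b_i,a_{-i})\bigr| .
\]
It vanishes at $a_{-i}$ and is continuous.\footnote{If $g$ is continuous on $X\times Y$ and $X$ is nonempty and compact, then $m(y)=\max_x g(x,y)$ is continuous. Indeed, $\{m>t\}$ is the projection of an open set, hence open, and $\{m\ge t\}$ is the projection of a closed set along a compact factor, hence closed. This standard fact is also used in \citep{b}, and it shows that $pir_i$ is well defined.} The proofs of Propositions~\ref{p:sub} and~\ref{p:sup} and of Corollary~\ref{c:fin} now apply unchanged.
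\end{proof}

The number $d_i(b_{-i})$ is the classical intrinsic, or Helly, distance between $b_{-i}$ and $a_{-i}$ (see Wald \citep{w}).

\begin{proposition}\label{p:impc}
If some game in $\Gamma(A)$ has two strict equilibria, then \textbf{(CSE)} and \textbf{(USM)} are incompatible.
\end{proposition}

An example of such a game is $u_1(b)=u_2(b)=b_1b_2$ on $[-1,1]^2$.

\begin{proof}
For a strict equilibrium $a$, add $\sum_{j\ne i}\bigl(u_j(a)-u_j(b_j,a_{-j})\bigr)$ to $d_i(b_{-i})$. This term is continuous, zero at $a_{-i}$ and positive elsewhere. So \eqref{e:s} becomes strict for $b_{-i}\ne a_{-i}$, and the proof of Proposition~\ref{p:imp} applies.
\end{proof}

\end{document}
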